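# The Exact Transmission Cost of Not Knowing DoS Duration and Frequency in Deterministic Security Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many additional transmissions a defender needs when the duration and frequency bounds of a denial-of-service (DoS) attacker are unknown. The defender is a deterministic self-triggered scheduler with a minimum spacing between attempts. It must sustain a prescribed rate of successes, and its cost is the worst-case long-run rate of attempts. There are three regimes. If the DoS bounds hold on every time window and decay is measured from time zero, ignorance is asymptotically free: one acknowledgment-based scheduler matches the informed optimum up to $O(\sqrt t\ln t)$ attempts. If decay must be uniform in the initial time, which is the property behind a finite disturbance gain, no scheduler that withstands all admissible attackers improves on plain retransmission. If the DoS bounds are imposed only from time zero, a finite attack can drive any scheduler that withstands all admissible attackers permanently to nearly the full channel rate. The optimal rates are given in closed form.

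## I. Introduction

A DoS attack disables a control loop by denying its transmissions. The model of De Persis and Tesi [1] describes such an attack by two numbers: a bound $d$ on the fraction of time under attack and a bound $f$ on the number of launches per unit time. When $d$ and $f$ are known, one can select a sampling period, a predictor or a data rate that preserves stability [1]–[3].

In practice these numbers are rarely known. Sun, Lu, Ho and Li [4] therefore proposed to estimate them online. Their estimator inflates the strongest behavior observed so far and yields valid bounds after a finite time. The resulting controller may sample much faster than necessary. It also needs continuous detection of the attack, and the $\mathcal L_\infty$-gain problem is left open [4, Remark 1]. The sequel [5] obtains sharp estimates in order to reduce the control effort, assuming that all time windows of equal length carry asymptotically the same amount of attack.

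These two works are the closest to ours, and they raise a question that no particular estimator can settle: *how much must a defender pay for not knowing the attacker?* We answer it for the cost of communication, over all deterministic schedulers that have the information allowed in [4] and respect a minimum spacing between attempts. Take this spacing as the time unit, and let $\rho$ be the required rate of successes. The main contributions are the following three results.

First, suppose that the DoS bounds hold on every window, as in [1], and that decay is measured from time zero. Then ignorance has no asymptotic cost. We construct an *optimistic* estimator, which assumes the weakest attacker consistent with recent acknowledgments. It attains the optimal rate of a defender who knows $(d,f)$. It needs neither attack detection nor the stationarity assumed in [5].

Second, suppose that under the same bounds decay must be uniform in the initial time. Then the optimal worst-case rate without prior knowledge is exactly $\rho+d+f$. Retransmitting every lost packet at once attains this rate, so no estimation scheme improves on it, even with perfect attack detection.

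Third, suppose that the DoS bounds are imposed only on the windows $[0,t]$, as in [4]. Then every defender that withstands all admissible attackers can be driven, by an attack that eventually stops, to use nearly the whole channel forever. Permanent oversampling is therefore unavoidable in this model, whatever estimator is used.

The difference between the two attack models is discussed in [6, Remark 2]. To our knowledge, its effect on the cost of adaptation has not been identified before. Randomized transmission times, which can remove the need for a frequency bound [7], are outside our scope.

Several ideas come from other fields. Optimism and the elimination of falsified models are classical in adaptive control [8], [9], and one counting step follows the analysis of optimistic optimization [10]. The proof of the third result is modeled on the locking sequences of inductive inference [11]. The second result is analogous to a theorem of Mannor, Tsitsiklis and Yu [12], in which a constrained learner attains only a convexified benchmark. No theorem from these works is needed in our proofs.

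We write $\lvert\Omega\rvert$ for Lebesgue measure, $x^+=\max\{x,0\}$ and $\mathbf 1=(1,1)$. Inequalities between vectors are componentwise. For a pair $q=(d,f)$ we put $\sigma=d+f$, and similarly $\sigma'=d'+f'$ for $q'=(d',f')$.

## II. The price of not knowing the attacker

### A. Problem formulation

A *DoS sequence* $\xi$ consists of intervals $H_n=\{h_n\}\cup[h_n,h_n+\tau_n)$ with $h_1\ge0$ and $h_{n+1}>h_n+\tau_n$. It is *finite* if it has finitely many intervals, all bounded. Let $\Xi=\bigcup_nH_n$ and $D(s,t)=\lvert\Xi\cap[s,t)\rvert$. Let $n_\xi(s,t)$ be the number of intervals that meet $[s,t)$, which exceeds the number of launches there by at most one. The attacker's *usage* is
$$U(s,t)=\big(D(s,t),\,n_\xi(s,t)\big).$$

**Definition 1** *(Attack classes).* Let $q=(d,f)$ and $c\ge1$. A sequence is *$(q,c)$-bounded* if
$$U(s,t)\le(t-s)\,q+c\mathbf 1,\qquad 0\le s\le t.\tag{1}$$
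The *window class* $\mathcal W(q)$ contains the sequences that are $(q,c)$-bounded for some $c$. The *anchored class* $\mathcal A(q)$ contains the sequences that satisfy (1) with $s=0$ for some $c$ and have $\sup_n\tau_n<\infty$. $\square$

The class $\mathcal W(q)$ is that of [1]. The class $\mathcal A(q)$ is that of [4], with unbounded $\tau_n$ excluded as it is there.

A *scheduler* makes attempts at times $0=t_1<t_2<\cdots$. Each gap $\Delta_k=t_{k+1}-t_k\in[1,\infty)$ is a deterministic function of $\Xi\cap[0,t_k]$. Thus, as in [4], it may know the entire past of the attack. An attempt is denied if $t_k\in\Xi$ and succeeds otherwise. A scheduler is *acknowledgment-based* if it uses only the outcomes of its own attempts.

Let $N(s,t)$, $S(s,t)$ and $F(s,t)$ count the attempts, successes and denials in $[s,t)$. Fix $\rho\in(0,1)$, and define the *cost* and the *surplus* by
$$J(\xi)=\limsup_{t\to\infty}\frac{N(0,t)}t,\qquad Z(t)=S(0,t)-\rho t.$$

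**Definition 2** *(Objectives).* A scheduler meets the *nominal objective* under $\xi$ if $\inf_tZ(t)>-\infty$. It meets the *uniform objective* if $\inf_{s\le t}\,[Z(t)-Z(s)]>-\infty$. It meets an objective on a class if it does so under each member, with constants that may depend on the member. $\square$

Section IV shows that the two objectives express exponential decay and uniform exponential decay of a control system. The *admissible* parameters form the triangle
$$\mathcal T=\{(d,f):d>0,\ f>0,\ d+f<1-\rho\}.$$
If $d,f>0$ and $d+f>1-\rho$, no scheduler meets even the nominal objective on $\mathcal W(q)$; see Appendix A.

**Problem 1.** Fix an objective, a model $\mathcal M\in\{\mathcal W,\mathcal A\}$ and $q\in\mathcal T$. Find the infimum of $\sup_{\xi\in\mathcal M(q)}J(\xi)$ over

- a) *informed* schedulers, which must meet the objective on $\mathcal M(q)$;
- b) *uninformed* schedulers, which must meet it on $\mathcal M(p)$ for every $p\in\mathcal T$.

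### B. Solution to Problem 1: The optimal rates

For $q\in\mathcal T$, define
$$v_\star(q)=\min\Big\{\frac{y}{b(1-y)}:\ b\ge1,\ y=d+fb\le1-\rho\Big\},\qquad R_\star(q)=\rho\big(1+v_\star(q)\big).\tag{2}$$
To interpret (2), consider a defender that waits $1$ after a success and $b$ after a denial. In the long run it loses at most the fraction $y$ of its active time. It therefore suffers at most $y/(b(1-y))$ denials per success.

The function $(y-d)(1-y)/y=1+d-y-d/y$ is concave and is largest at $y=\sqrt d$. Hence
$$v_\star(q)=\frac{f\,y_\star}{(y_\star-d)(1-y_\star)},$$
where $y_\star$ is the point of $[d+f,\,1-\rho]$ nearest to $\sqrt d$. In particular, $v_\star=f/(1-\sqrt d)^2$ when $\sqrt d$ lies in this interval. The formula also shows that $R_\star$ is locally Lipschitz in $(\rho,d,f)$.

**Theorem 1.** For every $q=(d,f)\in\mathcal T$, the values in Problem 1 are as follows.

| Attack class | Objective | Informed | Uninformed |
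|---|---|---|---|
| $\mathcal W$ | nominal | $R_\star(q)$ | $R_\star(q)$ |
| $\mathcal W$ | uniform | $R_\star(q)$ | $\rho+d+f$ |
| $\mathcal A$ | nominal | $(\rho+f)/(1-d)$ | $1$ |

In each row, a single acknowledgment-based scheduler attains the uninformed value for all $q\in\mathcal T$ simultaneously.

*Proof.* Theorem 2 below gives the first row. Theorems 3 and 4 with $\Gamma=1$ give the other informed values.

An uninformed scheduler satisfies the hypotheses of the lower bound in Theorem 3 (second row) or Theorem 4 (third row) for every $1\le\Gamma<(1-\rho)/\sigma$. As $\Gamma$ increases to this limit, the range of $b$ in the definition of $v_\star(\Gamma q)$ shrinks to $\{1\}$, so $R_\star(\Gamma q)\to1$. The bound (5) then tends to $\rho+\sigma$, and the value (7) tends to $1$.

The rate $\rho+\sigma$ is attained by Theorem 3 c). The rate $1$ is attained by $\Delta_k\equiv1$, which meets the nominal objective on every $\mathcal A(p)$, $p\in\mathcal T$, by Lemma 1 a). $\square$

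**Remark 1.** Taking $b=1$ in (2) gives $R_\star\le\rho/(1-\sigma)<\rho+\sigma$. Also $(\rho+f)/(1-d)<1$. So the price of ignorance is strictly positive in the last two rows. On a fast channel, $\rho$ and $f$ are small in our time unit while $d$ is unchanged. The ratio between the two columns in these rows then grows linearly with the channel speed.

## III. Anti-DoS scheduling in the three regimes

### A. The nominal objective: The optimistic DoS estimator

Our scheduler works in *phases*. A phase of integer scale $L\ge2$ has $L$ rounds, and round $i$ consists of three steps.

1) *Leveling.* While $Z<2L$, make an attempt and wait one time unit. Then remain silent until $Z=2L$.

2) *Estimation.* Choose $(\hat d_i,\hat f_i,b_i)$ to minimize $\hat y/(b(1-\hat y))$, where $\hat y=\hat d+\hat fb$, subject to
$$\hat d\ge0,\quad \hat f\ge\tfrac1L,\quad b\ge1,\quad \hat y\le1-\rho,\quad \hat d+\hat fb_j\ge y_j\ \ (j<i).\tag{3}$$
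The feasible set is compact, and ties are broken lexicographically. If it is empty, put $b_i=1$. In either case $1\le b_i\le L$.

3) *Burst.* Make attempts, waiting $1$ after each success and $b_i$ after each denial, until at least $L$ time units have passed. If there were $S_i$ successes and $F_i$ denials, the burst lasted $L_i=S_i+b_iF_i\in[L,2L)$. Record $y_i=b_iF_i/L_i$.

The records are erased at the end of each phase. The *optimistic scheduler* runs phases of scales $L=2,4,8,\dots$. It is acknowledgment-based and depends only on $\rho$.

**Theorem 2.** Let $q\in\mathcal T$ and $c\ge1$. There is $C=C(\rho,q,c)$ such that, under every $(q,c)$-bounded sequence, the optimistic scheduler satisfies
$$Z(t)\ge-2c\quad(t\ge0),\qquad N(0,t)\le R_\star(q)\,t+C\sqrt t\,\ln t\quad(t\ge2).\tag{4}$$
Conversely, every scheduler that meets the nominal objective on $\mathcal W(q)$ has $\sup_{\mathcal W(q)}J\ge R_\star(q)$.

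*Proof.* See Appendix B. $\square$

**Remark 2.** The estimates $(\hat d_i,\hat f_i)$ need never become valid bounds. Safety comes from the reserve built during leveling, so the first inequality in (4) holds from time zero and there is no wait for a reliable estimate.

**Remark 3.** A sequence that satisfies Assumptions 1–3 of [5] and has sharp bounds $q\in\mathcal T$ belongs to $\mathcal W((1+\epsilon)q)$ for every $\epsilon>0$. Hence $J\le R_\star(q)$ for these sequences as well.

### B. The uniform objective: Retransmission is optimal

To measure partial ignorance, we require the defender to withstand attacks that are $\Gamma$ times stronger than those on which its cost is evaluated.

**Theorem 3.** Let $q\in\mathcal T$ and $1\le\Gamma<(1-\rho)/\sigma$.

a) Every scheduler that meets the uniform objective on $\mathcal W(\Gamma q)$ satisfies
$$\sup_{\mathcal W(q)}J\ \ge\ \rho+\frac{R_\star(\Gamma q)-\rho}{\Gamma}.\tag{5}$$

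b) If $\Gamma=1$ or $\Gamma d\ge(1-\rho)^2$, the right side of (5) is the infimum over these schedulers.

c) Let $m_k$ be the number of successes among the first $k$ attempts, and consider
$$t_{k+1}=\begin{cases}t_k+b,&t_k\in\Xi,\\ \max\{t_k+1,\ m_k/\rho\},&t_k\notin\Xi.\end{cases}\tag{6}$$
With $b=1$, this scheduler meets the uniform objective on $\mathcal W(p)$ for every $p\in\mathcal T$, and $J\le\rho+d+f$ on $\mathcal W(q)$.

*Proof.* See Appendix C. $\square$

The attack behind (5) alternates between imitating a stronger attacker and resting. Uniformity prevents the defender from using the rests to build a large reserve, because spending that reserve would be a large drop of $Z$.

**Remark 4.** Estimation remains useful when $c$ is moderate. Run all phases at one fixed scale $L$. By Lemma 4, under any $(q,c)$-bounded sequence with $q\in\mathcal T$,
$$Z(t)-Z(s)\ge-(4L+2c),\qquad J\le R_\star(q)+C\,\frac{\ln L}{L}.$$
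Thus $L$ trades disturbance gain against cost. This agrees with Theorem 3 because $C$ depends on $c$, whereas the supremum in (5) ranges over all $c$.

### C. Anchored bounds: Permanent damage from a finite attack

**Theorem 4.** Let $q\in\mathcal T$ and $1\le\Gamma<(1-\rho)/\sigma$. Consider the schedulers that meet the nominal objective on $\mathcal A(\Gamma q)$.

a) The infimum of $\sup_{\mathcal A(q)}J$ over these schedulers is
$$R_\Gamma(q)=\frac1{1-d}\Big(f+\rho\,\frac{1-\sigma}{1-\Gamma\sigma}\Big).\tag{7}$$

b) For each such scheduler and each $R<\rho/(1-\Gamma\sigma)$, there is a finite DoS sequence under which $\liminf_{t\to\infty}N(0,t)/t\ge R$.

*Proof.* See Appendix D. $\square$

For an uninformed scheduler, b) holds for every $R<1$. At $\Gamma=1$, (7) is the rate $(\rho+f)/(1-d)$ on which the impulsive design of [4] is based. That rate is therefore optimal in the anchored model when the parameters are known.

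Problem 3 of [4] prescribes no fixed minimum gap. In that setting the damage is unbounded.

**Corollary 1.** Drop the requirement $\Delta_k\ge1$ and let $\rho>0$. Suppose that a scheduler meets the nominal objective and has $\inf_k\Delta_k>0$ under every sequence in $\bigcup_{d<1,\,f<\infty}\mathcal A(d,f)$. Then for every $R$ there is a finite DoS sequence under which $\liminf_{t\to\infty}N(0,t)/t\ge R$.

*Proof.* See Appendix D. $\square$

## IV. Anti-DoS impulsive stabilization and consensus

Consider an impulsive system with a Lyapunov function $V$ as in [4, Assumption 5], and add a disturbance term $\omega(t)\ge0$. Between successful instants, the upper Dini derivative satisfies $D^+V\le\beta V+\omega$. At each success, $V$ is multiplied by at most $\mu\in(0,1)$.

For a desired decay rate $\zeta\ge0$, put $\rho=(\beta+\zeta)/\lvert\ln\mu\rvert$. The comparison principle gives, for $s\le t$,
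$$V(t^-)\le\Phi(t,s)V(s^-)+\int_s^t\Phi(t,u)\,\omega(u)\,du,\tag{8}$$
where
$$\Phi(t,s)=e^{\beta(t-s)}\mu^{S(s,t)}=e^{-\zeta(t-s)}\mu^{Z(t)-Z(s)}.$$

When $\omega=0$, the nominal objective gives $V(t^-)\le Ce^{-\zeta t}V(0^-)$. The uniform objective gives the corresponding estimate from every initial time. If $\zeta>0$, it also bounds the $\mathcal L_\infty$-gain from $\omega$ to $V$ by $C/\zeta$.

For the scalar plant $\dot x=\beta x+\omega$, $x(t_k^+)=\mu x(t_k^-)$ at successes, with $V=x>0$, (8) is an equality. So the two objectives are also necessary for the two decay estimates. Consequently, Theorem 1 gives the exact transmission rates needed to guarantee these estimates for this class of systems.

The lower bounds already apply to boundedness. Take $\zeta=0$ in the scalar plant. Boundedness with $\omega=0$ is the nominal objective, so Corollary 1 covers every solution of [4, Problem 3] for this plant. With $\omega\equiv1$, we have $x(t^-)\ge e^{-\beta}\Phi(t,s)$ whenever $t-s\ge1$, so boundedness forces the uniform objective. Allowing $\Delta_k$ to depend on the past state does not help. For a fixed initial state and disturbance, that state is itself a function of the attack history.

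The same framework covers average consensus of single integrators on a connected undirected graph with nonzero Laplacian eigenvalues $\lambda_i$. After each success, apply the sampled consensus input for a time $h\le1$ with $h\max_i\lambda_i<2$, and apply zero input otherwise. Each success contracts the disagreement by $\mu=\max_i\lvert1-h\lambda_i\rvert$, with equality along an eigenvector. If $\mu>0$ and $\rho=\zeta/\lvert\ln\mu\rvert\in(0,1)$, the two objectives are equivalent to nominal and uniform consensus at rate $\zeta$.

## V. Numerical example

**Example 1.** We evaluate Theorem 1 for the data of [4, Section V], namely $\beta=1.1612$, $\mu=0.7$, $d=2/3$ and $f=0.5$, with time in seconds. Let the minimum spacing be $0.01$ s and let $\zeta\downarrow0$. Without attacks, about $3.26$ transmissions per second are needed. The optimal numbers of attempts per second are as follows.

| Attack class | Objective | Informed | Uninformed |
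|---|---|---|---|
| $\mathcal W$ | nominal | 3.74 | 3.74 |
| $\mathcal W$ | uniform | 3.74 | 70.42 |
| $\mathcal A$ | nominal | 11.27 | 100 |

Under window bounds, neither ignorance nor uniformity increases the cost by itself. Together they multiply it by almost nineteen.

## VI. Conclusion

For deterministic self-triggered schedulers with a minimum spacing, we have found the exact worst-case transmission cost of not knowing DoS duration and frequency. Depending on the attack model and the objective, online estimation either recovers the informed optimum or gives no worst-case improvement over a fixed rule.

Some questions remain open. Theorem 3 does not give the exact value when $\Gamma>1$ and $\Gamma d<(1-\rho)^2$. We do not know whether the term $\sqrt t\ln t$ in (4) can be reduced. Randomized schedulers facing an attacker who cannot predict them may achieve smaller rates.

## Appendix

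### A. Auxiliary lemmas

Our attacks are defined inductively. Since $\Delta_k$ is determined by $\Xi\cap[0,t_k]$, we may choose $\Xi\cap(t_k,t_{k+1}]$ after reading $\Delta_k$. For a given scheduler, the result is one fixed DoS sequence.

The first lemma restates the counting arguments of [3, Lemma 3] and [4, Lemma 5].

**Lemma 1.**

a) If every denial in $[s,t)$ is followed by a gap of at least $b$, then $F(s,t)\le n_\xi(s,t)+D(s,t)/b$.

b) If all gaps are at most $1/R$, then $S(0,t)\ge R\,(t-D(0,t))-n_\xi(0,t)-1$.

*Proof.* a) A DoS interval that contains $m$ attempts of the window covers a length of at least $(m-1)b$ in it.

b) The set $[0,t)\setminus\Xi$ has at most $n_\xi(0,t)+1$ components, and a component of length $x$ contains at least $Rx-1$ attempts. $\square$

The next lemma expresses both resources of the attacker through a single quantity. For $q=(d,f)$ with $d,f>0$, put
$$w(g)=\frac g{d+fg}.$$
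This function is increasing and concave. For $g\ge1$ it satisfies $w(g)\le\min\{1/f,\ g/\sigma\}$. A *run* is a finite or infinite set of consecutive attempts. Its *effort* $E(s,t)$ is the sum of $w(\Delta_k)$ over its attempts in $[s,t)$.

**Lemma 2.** For every $\epsilon>0$ there is $C_0=C_0(q,\epsilon)$ with the following property. Any run can be denied by DoS intervals of length at most $C_0$ that contain no other attempt and whose usage satisfies
$$U(s,t)\le(1+\epsilon)E(s,t)\,q+C_0\mathbf 1\qquad\text{for all }s\le t.\tag{9}$$
The decision to end the run with attempt $k$ may be made after $\Delta_k$ is known.

*Proof.* Each attempt of the run is either *bridged*, by jamming $[t_k,t_{k+1})$, or *released*, by jamming only $[t_k,t_k+2^{-k})$.

Let $a_j=(1+\epsilon)^j$ and $\alpha_j=d/(d+fa_j)$. Choose $K\ge1$ with $a_K\ge d/(\epsilon f)$. For $0\le j<K$, the $m$-th attempt of the run whose gap lies in the bin $[a_j,a_{j+1})$ is bridged if $\lfloor m\alpha_j\rfloor>\lfloor(m-1)\alpha_j\rfloor$, and released otherwise. Attempts with gaps of at least $a_K$ are released. The last attempt of the run is always released.

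Among any $m$ successive members of bin $j$, at most $m\alpha_j+1$ are bridged and at most $m(1-\alpha_j)+2$ are released. A stretch of bridged attempts therefore contains at most $1/(1-\alpha_j)$ members of bin $j$. This bounds the lengths of the DoS intervals.

For $g$ in bin $j$,
$$\alpha_ja_{j+1}=(1+\epsilon)\,d\,w(a_j)\le(1+\epsilon)\,d\,w(g),\qquad 1-\alpha_j=f\,w(a_j)\le f\,w(g).$$
For $g\ge a_K$, we have $1\le(1+\epsilon)f\,w(g)$. Now sum over the attempts in $[s,t)$. Up to additive constants, the bridged gaps have total length at most $(1+\epsilon)\,d\,E(s,t)$, and there are at most $(1+\epsilon)f\,E(s,t)$ releases.

Released attempts contribute a total duration of at most $1$. A bridged gap that starts before $s$ contributes at most $a_K$. Finally, all but at most two of the DoS intervals that meet $[s,t)$ contain a released attempt in $[s,t)$. This proves (9). $\square$

**Lemma 3.** Let $p\in\mathcal T$ and $R<R_\star(p)$. There are $c\ge1$, $T_0>0$ and $\rho'<\rho$ with the following property. For every scheduler, every $s\ge0$ and every finite DoS sequence that ends before $s$ (possibly empty), one can append a $(p,c)$-bounded sequence supported in $[s,\infty)$ such that
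$$t-s\ge T_0\ \text{ and }\ S(s,t)\ge\rho'(t-s)\quad\Longrightarrow\quad N(s,t)\ge R\,(t-s).\tag{10}$$

*Proof.* Put $q=(d,f)=p/(1+2\epsilon)$. By continuity, choose $\epsilon>0$ and $\rho''\in(0,\rho)$ such that $R_\star(q)$, computed with $\rho''$ in place of $\rho$, is at least $R$. Fix $\rho'\in(\rho'',\rho)$ and a large integer $M$.

The attack proceeds in cycles, starting with the first attempt at or after $s$. In each cycle it denies a run using Lemma 2. The run ends as soon as some final segment of it satisfies
$$\sum_k\big(w(\Delta_k)-\Delta_k\big)\ge M.\tag{11}$$
The next $M$ attempts succeed. The cycle is complete at the following attempt, where the next cycle begins. If (11) never occurs, the run continues forever.

*Usage.* Consider a window of length $x$ that contains attempts from $r$ runs. Let $t_i$ and $t_j$ be the first and last attempts of one of these runs in the window. The segment $i,\dots,j-1$ does not satisfy (11). So the effort of this run in the window is at most $t_j-t_i+M+1/f$.

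Successive runs are separated by at least $M$ time units. Therefore $r\le1+x/M$, and the total effort in the window is at most $x+M+r/f$. The DoS intervals of at most $r+1$ runs meet the window. By (9), the usage is at most
$$(1+\epsilon)\,(x+M+r/f)\,q+(r+1)C_0\mathbf 1.$$
For large $M$, this is at most $xp+c\mathbf 1$, where $M$ and $c$ depend only on $q$ and $\epsilon$.

*Cost.* Put $T_0=M/(\rho'-\rho'')$ and assume the hypotheses of (10). Let $m$ be the number of cycles completed by time $t$. Then $S(s,t)\le(m+1)M$, so $mM\ge\rho''(t-s)>0$.

Select one segment satisfying (11) from each completed cycle. Suppose that these segments contain $F'$ attempts in total, with mean gap $b\ge1$, and put $y=d+fb$. By concavity of $w$,
$$mM\le F'\big(w(b)-b\big)=F'b\,\frac{1-y}y.\tag{12}$$
In particular $y<1$. The gaps that follow these $F'$ attempts and the $mM$ successes are disjoint subintervals of $[s,t)$. Hence, by (12),
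$$t-s\ge F'b+mM\ge\frac{mM}{1-y},\qquad\text{so}\qquad y\le1-\rho''.\tag{13}$$
Thus $b$ is feasible in (2) with $\rho''$ in place of $\rho$. Using (12) again,
$$N(s,t)\ge mM+F'\ge\rho''\Big(1+\frac y{b(1-y)}\Big)(t-s)\ge R\,(t-s).\qquad\square$$

The same attack justifies the restriction to $\mathcal T$. If the components of $p$ are positive and sum to more than $1-\rho$, choose $\epsilon$ and $\rho''$ with $d+f>1-\rho''$. Then (13) is impossible, so $S(0,t)<\rho't$ for all $t\ge T_0$.

### B. Proof of Theorem 2

For the converse, apply Lemma 3 with $p=q$ and $s=0$. The nominal objective gives $S(0,t)\ge\rho't$ for all large $t$. Hence $J\ge R$ under this attack, and $R<R_\star(q)$ was arbitrary.

The direct part rests on the following estimate for one phase.

**Lemma 4.** Let $q\in\mathcal T$ and $c\ge1$. There is $C=C(\rho,q,c)$ such that the following holds under every $(q,c)$-bounded sequence. If a phase of scale $L$ starts at time $s$ with $0\le Z(s)\le4L$, then it lasts between $L^2$ and $CL^2$ and ends with $0\le Z\le4L$. For every $t$ in the phase, including its end,
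$$-2c\le Z(t)\le4L,\qquad N(s,t)\le R_\star(q)(t-s)+CL\ln L.\tag{14}$$

*Proof.* All implied constants depend only on $(\rho,q,c)$. Put $\gamma=1-\rho-\sigma>0$.

*Step 1: The surplus.* By Lemma 1 a), any $m$ consecutive attempts with unit gaps increase $Z$ by at least $\gamma m-2c$. Consider a leveling step that starts with $Z\in[0,4L]$, and put $x=(2L-Z)^+$. It keeps $Z$ in $[-2c,4L]$, and it uses at most
$$(x+2c)/\gamma+1\tag{15}$$
attempts.

A burst starts at $Z=2L$ and lasts less than $2L$, so it keeps $Z$ in $[0,4L]$. It ends at $Z=2L+(1-\rho-y_i)L_i$. The next leveling step therefore has $x\le2Le_i$, where
$$e_i=\big(y_i-(1-\rho)\big)^+\le1.$$

This proves the bounds on $Z$. It also shows that the phase has $O(L^2)$ attempts. Since $\rho(t-s)\le S(s,t)+4L+2c$, its length is $O(L^2)$. Its bursts alone last at least $L^2$.

*Step 2: Optimism.* Put $q_L=(d_L,f_L)=q+(c/L)\mathbf 1$. For the finitely many $L$ with $q_L\notin\mathcal T$, (14) follows from Step 1 by enlarging $C$. Assume now that $q_L\in\mathcal T$, and let $v=v_\star(q_L)$. Then $v\le(1-\rho)/\rho$ and $v=v_\star(q)+O(1/L)$.

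Applied to burst $j$, Lemma 1 a) and (1) give $y_j\le d_L+f_Lb_j$. Also $f_L\ge1/L$. Hence $q_L$, together with its optimal $b$ in (2), is feasible in (3) in every round. Write $\hat y_i=\hat d_i+\hat f_ib_i$, and let $\hat v_i$ be the minimum found in round $i$. We conclude that
$$\hat v_i\le v.\tag{16}$$

*Step 3: Total shortfall.* Suppose that $e_i>0$ and $j>i$. By (3),
$$\hat d_j+\hat f_jb_i\ \ge\ y_i=1-\rho+e_i\ \ge\ \hat d_j+\hat f_jb_j+e_i.$$
Since $\hat f_jb_j\le1$, this gives $b_i/b_j\ge1+e_i\ge2^{e_i}$. Multiply these inequalities along the successive rounds with $e_i>0$. As all $b_i$ lie in $[1,L]$,
$$\sum_ie_i\le1+\log_2L.\tag{17}$$
By (15) and (17), the leveling steps of the phase use $O(L\ln L)$ attempts in total.

*Step 4: Total excess of denials.* Define
$$r_i=\frac{F_i-vS_i}{L_i}=\frac{y_i}{b_i}-v(1-y_i)\le1.$$
We claim that $\sum_ir_i^+=O(\ln L)$. By (16), the expression for $r_i$ is nonpositive when $y_i$ is replaced by $\hat y_i$. Therefore
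$$r_i^+\le(1+v)(y_i-\hat y_i)^+.\tag{18}$$
Every round is of at least one of the following three types.

i) $\hat y_i=1-\rho$. Here $(y_i-\hat y_i)^+=e_i$, so these rounds contribute $O(\ln L)$ by (17) and (18).

ii) $b_i=1$. By (3), $\hat y_i$ is at least every earlier $y_j$ with $b_j=1$. The terms $(y_i-\hat y_i)^+$ are thus bounded by the increments of a running maximum in $[0,1]$. These rounds contribute at most $1+v$.

iii) $b_i>1$ and $\hat y_i<1-\rho$. Let $i<j$ be two rounds of this type, and consider
$$\psi(b)=\frac{\hat d_j+\hat f_jb}b-\hat v_j\big(1-\hat d_j-\hat f_jb\big).$$
The triple $(\hat d_j,\hat f_j,b)$ is feasible in round $j$ for all $b$ near $b_j$. So $\psi\ge0$ near $b_j$, and $\psi(b_j)=\psi'(b_j)=0$. Since $\psi(b)$ equals $\hat d_j/b$ plus an affine function, it follows that
$$\psi(b)=\frac{\hat d_j}{b_j}\Big(\frac b{b_j}+\frac{b_j}b-2\Big)\qquad\text{for all }b>0.$$
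Put $z=\lvert\ln b_i-\ln b_j\rvert$. Using (16), then $y_i\le\hat d_j+\hat f_jb_i$, then $\hat d_j\le b_j$, we obtain
$$r_i\le\frac{y_i}{b_i}-\hat v_j(1-y_i)\le\psi(b_i)\le2\cosh z-2.$$
Together with $r_i\le1$, this gives $r_i\le2z^2$.

For $\eta\in(0,1)$, the rounds of type iii) with $r_i>\eta$ therefore have values $\ln b_i\in[0,\ln L]$ that are more than $\sqrt{\eta/2}$ apart. There are at most $1+\sqrt{2/\eta}\,\ln L$ such rounds. Integrating over $\eta\in(0,1)$ shows that type iii) contributes at most $1+2\sqrt2\ln L$. The claim follows.

*Step 5: Summation.* A completed burst has $F_i\le vS_i+2Lr_i^+$, and an unfinished burst has at most $2L$ attempts. By Steps 3 and 4,
$$F(s,t)\le vS(s,t)+O(L\ln L).$$
Moreover $S(s,t)\le\rho(t-s)+4L$. Thus $N(s,t)\le\rho(1+v)(t-s)+O(L\ln L)$. Since $v=v_\star(q)+O(1/L)$ and $t-s=O(L^2)$, (14) follows. $\square$

By induction, Lemma 4 applies to every phase of the optimistic scheduler, so $Z\ge-2c$. If $t\ge2$ lies in the phase of scale $L$, then either $L=2$ or $t\ge L^2/4$. In both cases $L\le2\sqrt t$. Summing (14) over the scales $2,4,\dots,L$ proves (4). $\square$

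### C. Proof of Theorem 3

*Part a).* The case $\Gamma=1$ follows from Theorem 2, since the uniform objective implies the nominal one. Let $\Gamma>1$ and $R<R_\star(\Gamma q)$. Choose $\eta\in(0,1)$ such that $p=(1-\eta)\Gamma q$ satisfies $R<R_\star(p)$.

Take $c,T_0,\rho'$ from Lemma 3. Increasing $\rho'$ preserves (10), so $\rho'$ may be taken arbitrarily close to $\rho$. Choose $T_1\ge T_0$ with $c\mathbf 1\le\eta\Gamma T_1q$.

The attack consists of consecutive stages with a parameter $T$, initially $T_1$. A stage that starts at $s$ follows the attack of Lemma 3 on $[s,s+T)$ and is silent on $[s+T,s+\Gamma T)$. Cutting the attack at $s+T$ does not change any earlier attempt or outcome. If either part of the stage has fewer than $\rho'$ successes per unit time, $T$ is doubled for the next stage. Otherwise it is kept.

A window of length $x$ meets at most $2+x/T_1$ stages. Its usage is therefore at most
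$$xp+(2+x/T_1)\,c\mathbf 1\le x\Gamma q+2c\mathbf 1.$$
So the attack belongs to $\mathcal W(\Gamma q)$, and the scheduler meets the uniform objective under it.

A doubling means that $Z$ has dropped by at least $(\rho-\rho')\min\{1,\Gamma-1\}\,T$ on some window. Hence there are only finitely many doublings, and eventually all stages have the same length $\Gamma T$. Each has usage at most $Tp+c\mathbf 1\le\Gamma Tq$. It follows that the attack also belongs to $\mathcal W(q)$.

By (10), each of these stages contains at least $RT+\rho'(\Gamma-1)T$ attempts. Thus
$$J\ge\frac{R+(\Gamma-1)\rho'}\Gamma.$$
Letting $\rho'\uparrow\rho$ and $R\uparrow R_\star(\Gamma q)$ gives (5).

*Part c).* We analyze (6) for general $b\ge1$. By induction, $Z(t_k)\le0$ for all $k$, so $Z\le1$ everywhere. By Lemma 1 a),
$$J\le\rho+f+d/b\qquad\text{on }\mathcal W(q).\tag{19}$$

Let $\xi$ be $(p,c)$-bounded, where $p=(\bar d,\bar f)$ and $\bar d+\bar fb\le1-\rho$. Given $k$, let $j\le k$ be the last index with $Z(t_j)=0$. It exists because $Z(t_1)=0$. Every success in $[t_j,t_k)$ is followed by a unit gap, since a longer gap would return $Z$ to zero. By Lemma 1 a),
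$$S(t_j,t_k)=t_k-t_j-bF(t_j,t_k)\ge\rho(t_k-t_j)-(1+b)c.$$
Also $Z(t)\ge Z(t_k)$ on $(t_{k-1},t_k]$. Hence $-(1+b)c\le Z\le1$, and the uniform objective holds on $\mathcal W(p)$. Taking $b=1$ proves c).

*Part b).* Suppose first that $\Gamma d\ge(1-\rho)^2$. The minimum defining $v_\star(\Gamma q)$ is then attained at $y=1-\rho$, that is, at $b=(1-\rho-\Gamma d)/(\Gamma f)$. Therefore
$$R_\star(\Gamma q)-\rho=\frac{1-\rho}b=\Gamma\Big(f+\frac db\Big).$$
With this $b$, scheduler (6) meets the uniform objective on $\mathcal W(\Gamma q)$, and it attains (5) by (19).

Now let $\Gamma=1$ and $\epsilon>0$. Run the phases of Section III-A, starting from $L=2$. Double $L$ only after a phase whose attempt rate exceeded $R_\star(q)+\epsilon$. By Lemma 4, this happens finitely often under any $\xi\in\mathcal W(q)$. Consequently $Z$ is bounded, the phases have bounded length, and $J\le R_\star(q)+\epsilon$. $\square$

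### D. Proofs of Theorem 4 and Corollary 1

*Upper bound in a).* Let $q'=(1+\epsilon)q$ with $\sigma'<1$, and put
$$\tilde\rho=\frac\rho{1-\Gamma\sigma},\qquad R=\frac{f'+\tilde\rho(1-\sigma')}{1-d'}.$$
Then $\tilde\rho<R<1$ and $(R-\tilde\rho)(1-d')=(1-\tilde\rho)f'$. Choose $\Delta_k=1/R$ if $U(0,t_k)\le t_kq'$, and $\Delta_k=1$ otherwise. On $\mathcal A(q)$ this test eventually always passes. So $J=R$, which tends to $R_\Gamma(q)$ as $\epsilon\downarrow0$.

It remains to verify the objective. Put $G(t)=t-D(0,t)-n_\xi(0,t)$. Given $t$, let $s\le t$ be the last attempt at which the test passed. It exists because the test passes at time $0$. By Lemma 1 b),
$$S(0,s)+1-\tilde\rho\,G(s)\ \ge\ (R-\tilde\rho)\big(s-D(0,s)\big)-(1-\tilde\rho)\,n_\xi(0,s)\ \ge\ 0.$$
All gaps that start in $(s,t)$ equal $1$, so $N(s,t)\ge t-s-1/R$. Also $n_\xi(s,t)\le n_\xi(0,t)-n_\xi(0,s)+1$. Lemma 1 a) with $b=1$ now gives
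$$S(s,t)\ \ge\ \tilde\rho\,S(s,t)\ \ge\ \tilde\rho\,\big(G(t)-G(s)-1-1/R\big).$$
Adding the two estimates yields $S(0,t)\ge\tilde\rho\,G(t)-O(1)$. On $\mathcal A(\Gamma q)$ we have $G(t)\ge(1-\Gamma\sigma)t-O(1)$, so $S(0,t)\ge\rho t-O(1)$.

*Lower bound in a).* Suppose that a scheduler meets the nominal objective on $\mathcal A(\Gamma q)$ and that $\sup_{\mathcal A(q)}J<R<R_\Gamma(q)$. Choose $q'=q/(1+2\epsilon)$ with $R<R_\Gamma(q')$. With $\theta=(1-\sigma')/(1-\Gamma\sigma')\ge1$, this means
$$R(1-d')-f'<\rho\theta.\tag{20}$$
We construct an attack in stages, using Lemma 2 with $q'$ and $\epsilon$. The constant $C$ below does not depend on the stage.

Before each stage, the sequence built so far is finite, so it belongs to $\mathcal A(q)$. Remain silent until an attempt time $s>0$, later than the previous stage, at which $N(0,s)\le Rs$ and the total earlier usage is at most $\epsilon sq'$. Deny a run starting at $s$, and let $t$ be the first attempt time with $E(s,t)\ge t$. For $s\le u\le t$ we have $E(s,u)\le u+1/f'$, so (9) gives
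$$U(0,u)\le uq+C\mathbf 1.\tag{21}$$
The time $t$ exists. Otherwise we would obtain a member of $\mathcal A(q)$ with finitely many successes, contrary to the objective.

If $N(0,t)>Rt$, end the run just before $t$ and call the stage *costly*. Then (21) remains valid until the next stage begins.

Otherwise, call the stage *fatal* and extend the run to all attempts in $[s,\theta t)$. For $t\le u\le\theta t$,
$$E(s,u)\le t+\frac{u-t}{\sigma'}+\frac2{f'}\le\Gamma u+\frac2{f'}.$$
The last inequality is linear in $u$ and holds at both endpoints. Hence (21) holds with $\Gamma q$ in place of $q$ until the next stage begins.

We now bound the surplus after a fatal stage. Put $x=S(0,s)/t$, $T=t-s$ and $F=F(s,t)$. By concavity of $w$,
$$t\le E(s,t)\le F\,w(T/F),\qquad\text{that is,}\qquad\frac{d't}T+\frac{f't}F\le1.$$
From $N(0,t)\le Rt$ we get $0<F\le(R-x)t$. From $xt\le N(0,s)\le Rs$ we get $T\le(1-x/R)t$. Substitution yields $d'R+f'\le R-x$. Therefore
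$$Z(\theta t)=(x-\rho\theta)\,t\le\big(R(1-d')-f'-\rho\theta\big)\,t.$$
By (20), the right side is a fixed negative multiple of $t$.

The complete attack belongs to $\mathcal A(\Gamma q)$, so the nominal objective allows only finitely many fatal stages. All later stages are costly. By (21), the attack then belongs to $\mathcal A(q)$, and it has $J\ge R$. This is a contradiction.

*Part b).* Suppose that $\liminf N(0,t)/t<R$ under every finite sequence. Choose $q'=q/(1+2\epsilon)$ with $R<\rho/(1-\Gamma\sigma')$. The starting time $s$ of each stage can still be chosen as above, because moving $s$ forward to the next attempt leaves $N(0,s)$ unchanged.

In each stage, deny all attempts in $[s,s')$, where $s'=s/(1-\Gamma\sigma')$. For $s\le u\le s'$,
$$E(s,u)\le\frac{u-s}{\sigma'}+\frac1{f'}\le\Gamma u+\frac1{f'}.$$
So the complete attack belongs to $\mathcal A(\Gamma q)$. However,
$$Z(s')\le\Big(R-\frac{\rho}{1-\Gamma\sigma'}\Big)s,$$
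which tends to $-\infty$ along the stages. This contradicts the objective and completes the proof of Theorem 4. $\square$

*Proof of Corollary 1.* We may assume $R>\rho$. Suppose that no finite sequence has the stated property. In each stage, remain silent until a large attempt time $s$ at which $N(0,s)\le Rs$ and the earlier usage is at most $\frac{\rho s}{4R}\mathbf 1$. Then deny all attempts in $[s,2Rs/\rho)$ as follows. If $t_k$ is the last of them, or if $(t_k,t_{k+1}]$ contains an integer, jam only $[t_k,\,t_k+\min\{1,\Delta_k\}/2)$. Otherwise jam $[t_k,t_{k+1})$.

All DoS intervals then have length at most $2$, and the stage launches at most $u-s+3$ of them by time $u$. The attempts cannot accumulate during a stage, since that would produce a finite sequence with $\inf_k\Delta_k=0$.

By time $u$, the stage has jammed for at most $(1-\rho/(2R))u+1$ time units. So the complete attack belongs to $\mathcal A(1-\rho/(4R),\,2)$. But $Z(2Rs/\rho)\le-Rs$ in every stage, which contradicts the nominal objective. $\square$
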